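\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pinv}{p_{\mathrm{inv}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Sign Equivariant Polynomials \\ from the Fundamental Theorem of Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign equivariant networks for eigenvectors rest on a theorem of Lim, Robinson, Jegelka and Maron, which factors each sign equivariant polynomial into two linear maps and an elementwise product with a sign invariant polynomial. We prove this theorem in a few lines. The Jacobian of an output column with respect to the matching input column is sign invariant, and integrating it from an input to its sign flip yields the factorization. No monomials need to be classified, the invariant factor has a closed formula, and the linear maps are the same for all polynomials. For $n$ input rows and $n'$ output rows, the proof uses $nn'$ hidden rows in every degree. We show that this is optimal whenever there are at least two columns, which also corrects a dimension in the original statement.
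\end{abstract}

\section{Introduction}

An eigensolver may return either $v$ or $-v$, so a model that processes eigenvectors should respond predictably to this choice. Sign invariant models ignore it \citep{signnet}. Sign \emph{equivariant} models pass it on: negating an input column negates the matching output column. \citet{signeq} showed that the latter are useful for link prediction and for orthogonally equivariant learning. Their architectures come from their main theorem, a characterization of the sign equivariant polynomials.

The original proof works with coefficients. It expands the polynomial in monomials, converts equivariance into constraints on the coefficients, and solves the constraints by cases on parity. It then selects a variable to pull out of each surviving monomial, and builds linear maps indexed by the monomials to put the terms back together.

Our main contribution is to replace these steps by one differentiation and one integration. When we differentiate the equation that defines sign equivariance, the same sign appears on both sides and cancels. The derivative is therefore sign \emph{invariant}, and the fundamental theorem of calculus recovers the polynomial from it. The integration step is the classical device behind Hadamard's lemma. The whole proof is in Appendix~\ref{app:main}, and it uses no result about invariants or equivariant maps.

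The shorter argument also gives more. It attains the optimal hidden width, applies to continuously differentiable functions, and preserves permutation symmetry. These additions are not needed for the proof of the theorem.

\subsection{Background}

Inputs are matrices $V=[v_1,\ldots,v_k]\in\RR^{n\times k}$. For a map $p:\RR^{n\times k}\to\RR^{n'\times k}$, we write $p_j(V)\in\RR^{n'}$ for the $j$th column of $p(V)$. The symbol $\odot$ is the elementwise product, and $[n]=\{1,\ldots,n\}$.

\textbf{Sign symmetries.} A sign matrix is a matrix $S=\diag(s_1,\ldots,s_k)$ with each $s_j\in\{-1,1\}$. A function $q$ is \emph{sign invariant} if $q(VS)=q(V)$ for all $V$ and all sign matrices $S$. The map $p$ is \emph{sign equivariant} if instead $p(VS)=p(V)S$, that is,
\begin{equation}\label{eq:equiv}
p_j(VS)=s_j\,p_j(V)\qquad\text{for all } j\in[k].
\end{equation}

\textbf{Jacobians and segments.} Let $J_j(V)=\partial p_j/\partial v_j\in\RR^{n'\times n}$ be the Jacobian of output column $j$ with respect to input column $j$, evaluated at $V$. Let $T_j(t)$ be the $k\times k$ identity matrix with its $j$th diagonal entry replaced by $t$. As $t$ runs over $[-1,1]$, the matrix $VT_j(t)=[v_1,\ldots,tv_j,\ldots,v_k]$ moves from the $j$th sign flip of $V$ to $V$ itself.

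\section{Sign Equivariant Polynomials via Jacobians}

This section states the characterization and then draws its consequences for width and for networks. Table~\ref{tab:compare} compares the two constructions.

\begin{table}[t]
\centering
\caption{Two constructions of the factorization in Theorem~\ref{thm:main}. Here $D$ bounds the degree of $p$ in each variable.}
\label{tab:compare}
\medskip
{\small
\begin{tabular}{lll}
\toprule
 & \citet{signeq} & This work\\
\midrule
Reason for invariance & parity analysis of monomials & chain rule\\
Invariant factor & one choice of variable per monomial & formula \eqref{eq:M}\\
Linear maps & depend on $p$ & fixed: copy rows, add rows\\
Hidden width & up to $n'(D+1)^{nk}$ & $nn'$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{The Characterization}

The following is Theorem~1 of \citet{signeq}, with the hidden width $m$ made explicit (see Section~\ref{sec:width}). Its last sentence is an addition.

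\begin{theorem}\label{thm:main}
For a polynomial $p:\RR^{n\times k}\to\RR^{n'\times k}$, the following are equivalent.
\begin{itemize}
\item[(i)] $p$ is sign equivariant.
\item[(ii)] For some $m$, there are sign equivariant linear maps $W^{(1)}:\RR^{n\times k}\to\RR^{m\times k}$ and $W^{(2)}:\RR^{m\times k}\to\RR^{n'\times k}$, and a sign invariant polynomial $\pinv:\RR^{n\times k}\to\RR^{m\times k}$, such that
\begin{equation}\label{eq:factor}
p(V)=W^{(2)}\left((W^{(1)}V)\odot\pinv(V)\right).
\end{equation}
\end{itemize}
One can always take $m=nn'$, with $W^{(1)}$ and $W^{(2)}$ independent of $p$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, shows that $p_j(V)=M_j(V)v_j$, where
\begin{equation}\label{eq:M}
M_j(V)=\frac12\int_{-1}^{1}J_j\big(VT_j(t)\big)\,dt
\end{equation}
is sign invariant. Equation \eqref{eq:factor} is this matrix--vector product written entry by entry.

The special cases that \citet{signeq} treat separately can be read off from the formula. If $p$ is linear, then each $M_j$ is constant, so sign equivariant linear maps act column by column. If $n=n'=1$, then each $M_j$ is a scalar, so $p(v)=v\odot\pinv(v)$.

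\subsection{The Hidden Width}\label{sec:width}

The printed statement in \citet{signeq} gives $\pinv$ the codomain $\RR^{n'\times k}$, which would force $m=n'$. Their proof (Appendix~C.3 of their paper) uses a larger width and establishes (ii) as stated above. The larger width is necessary. For example, take $n=2$, $n'=k=1$ and the odd polynomial $p(x,y)=x+y^3$. A factorization with $m=1$ would make $p$ a multiple of a linear form, so $p$ would vanish on a line through the origin. But $p(tx,ty)=tx+t^3y^3$ vanishes for all $t$ only when $x=y=0$.

Our width $nn'$ equals the printed one when $n=1$. With two or more columns it cannot be lowered, even if the linear maps may depend on $p$.

\begin{proposition}\label{prop:width}
For all $n,n'\geq1$ and $k\geq2$, there is a sign equivariant polynomial $p:\RR^{n\times k}\to\RR^{n'\times k}$ for which every factorization as in Theorem~\ref{thm:main} has $m\geq nn'$.
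\end{proposition}

Appendix~\ref{app:width} contains the proof.

\subsection{Sign Equivariant Networks}

A SignNet \citep{signnet} is a function $\rho([\phi(v_j)+\phi(-v_j)]_{j\in[k]})$, where $\phi$ and $\rho$ are multilayer perceptrons (MLPs). We assume a continuous, non-polynomial activation. \citet{signeq} build networks from layers
\begin{equation}\label{eq:layer}
V\mapsto[W_1v_1,\ldots,W_kv_k]\odot\mathrm{SignNet}(V),
\end{equation}
where the $W_j$ are matrices, and prove that two layers are universal. Theorem~\ref{thm:main} recovers this result with a number of intermediate rows that depends on neither the target nor the accuracy.

\begin{proposition}\label{prop:universal}
On any compact set, a continuous sign equivariant $f:\RR^{n\times k}\to\RR^{n'\times k}$ is a uniform limit of compositions of two layers \eqref{eq:layer} with $nn'$ intermediate rows. If $n=n'=1$, it is also a uniform limit of functions $v\odot\mathrm{MLP}(|v|)$, where $|v|$ is taken entrywise.
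\end{proposition}

We give the deduction in Appendix~\ref{app:universal}.

\subsection{Differentiable Functions and Permutation Equivariance}

Formula \eqref{eq:M} makes sense without a monomial expansion, and it treats all rows alike. This gives two extensions, proved in Appendix~\ref{app:smooth}.

\begin{proposition}\label{prop:smooth}
Let $p:\RR^{n\times k}\to\RR^{n'\times k}$ be a sign equivariant function of class $C^r$, with $1\leq r\leq\infty$. Then $M_j$ is sign invariant and of class $C^{r-1}$, and $p_j(V)=M_j(V)v_j$. If also $n'=n$ and $P$ is a permutation matrix with $p(PV)=Pp(V)$ for all $V$, then $M_j(PV)=PM_j(V)P^\top$.
\end{proposition}

\section{Related Work}

\paragraph{Sign Equivariant Functions.}
The characterization, the architecture and its universality are due to \citet{signeq}. Theirs is the only earlier proof of the full characterization that we know of. The case $k=1$ also follows from Proposition~4 of \citet{villar}, on $O(d)$ equivariant maps, by taking $d=1$. \citet{gao} write an odd function as a linear form times an even function by dividing by the linear form. That identity holds almost everywhere, and the quotient need not be polynomial or continuous.

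\paragraph{Equivariant Maps from Invariants.}
For compact groups, the equivariant polynomials form a finitely generated module over the invariant polynomials. This fact underlies the models of \citet{yarotsky} and \citet{liu}. Malgrange's method, explained by \citet{blumsmith}, finds module generators by differentiation, but it first requires generators for the invariants of a larger representation. We differentiate $p$ itself and need no such input. Another standard device, familiar from Hilbert's finiteness theorem, is to find an expression with arbitrary polynomial coefficients and then average them over the group. The coefficients \eqref{eq:M} are explicit and already invariant, so they need no such correction.

\paragraph{Hadamard's Lemma.}
Both ingredients of our proof are classical. Extracting linear factors by integrating a derivative along a segment is Hadamard's lemma \citep[Lemma~2.1]{milnor}. The factorization of a smooth odd function of one variable as $x$ times an even function is well known \citep{whitney}, and such factorizations are routine in bifurcation theory with sign symmetries \citep{golubitsky}. The transformation rule for the Jacobian of an equivariant map is standard as well. What we add is the observation that these two facts, applied to one column at a time, prove all of Theorem~\ref{thm:main} at the optimal width.

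\section{Conclusion}

Each column of a sign equivariant polynomial is an averaged Jacobian times the matching input column, and this Jacobian is sign invariant. That identity gives the characterization of \citet{signeq} with fixed linear maps and $nn'$ hidden rows.

\paragraph{Limitations and Future Work.}
Continuity alone does not give an exact factorization with a continuous invariant factor, as $v\mapsto\sqrt[3]{v}$ shows. Our lower bound concerns exact factorizations with $k\geq2$, and we do not determine the best width for $k=1$ or for approximation. Proposition~\ref{prop:smooth} describes the symmetry of the coefficients, but it does not settle the expressive power of the permutation equivariant networks of \citet{signeq}.

\appendix

\section{Factorization of Sign Equivariant Polynomials}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (ii) implies (i) because $(XS)\odot Y=(X\odot Y)S$ for diagonal $S$.

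Assume (i). Differentiating \eqref{eq:equiv} with respect to $v_j$ gives $s_jJ_j(VS)=s_jJ_j(V)$, so $J_j$ is sign invariant. Next, \eqref{eq:equiv} with $S=T_j(-1)$ and the fundamental theorem of calculus give
\[
p_j(V)=\frac{p_j\big(VT_j(1)\big)-p_j\big(VT_j(-1)\big)}{2}
=\frac12\int_{-1}^{1}J_j\big(VT_j(t)\big)\,v_j\,dt
=M_j(V)\,v_j.
\]
The matrix $J_j(VT_j(t))$ is polynomial in $(V,t)$, and it is sign invariant in $V$ because diagonal matrices commute. Hence $M_j$ is a sign invariant polynomial.

Finally, index $nn'$ hidden rows by $(a,i)\in[n']\times[n]$, and set
\[
(W^{(1)}V)_{(a,i),j}=V_{i,j},\qquad
\pinv(V)_{(a,i),j}=M_j(V)_{a,i},\qquad
(W^{(2)}X)_{a,j}=\sum_{i=1}^n X_{(a,i),j}.
\]
The maps $W^{(1)}$ and $W^{(2)}$ only copy and add rows, so they are linear and sign equivariant. Entry $(a,j)$ of the right side of \eqref{eq:factor} is $\sum_i M_j(V)_{a,i}V_{i,j}=p(V)_{a,j}$.
\end{proof}

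\section{Optimality of the Hidden Width}\label{app:width}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $B(z)$ be an $n'\times n$ matrix whose entries are $z^2,z^4,\ldots,z^{2nn'}$ in any order. These functions are linearly independent, so no nonzero linear functional vanishes on all $B(z)$. Thus the matrices $B(z)$, $z\in\RR$, span $\RR^{n'\times n}$. Define $p_1(V)=B(V_{1,2})v_1$, and $p_j=0$ for $j>1$. Since $B$ is even, $p$ is sign equivariant.

Suppose that $p$ has a factorization of width $m$. As noted after Theorem~\ref{thm:main}, its linear maps act column by column. On the first column, let $W^{(1)}$ act by a matrix with rows $w_1^\top,\ldots,w_m^\top$, and let $W^{(2)}$ act by a matrix with columns $u_1,\ldots,u_m$. Then
\[
B(V_{1,2})\,v_1=\sum_{l=1}^m \pinv(V)_{l,1}\,u_lw_l^\top v_1.
\]
Differentiating with respect to $v_1$ at $v_1=0$ yields
\[
B(V_{1,2})=\sum_{l=1}^m \pinv([0,v_2,\ldots,v_k])_{l,1}\,u_lw_l^\top.
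\]
So every $B(z)$ lies in the span of the $m$ fixed matrices $u_lw_l^\top$, and therefore $m\geq nn'$.
\end{proof}

\section{Consequences of the Factorization}

\subsection{Proof of Proposition~\ref{prop:universal}}\label{app:universal}

The deduction follows that of \citet{signeq}, with the symmetrization step of \citet{yarotsky}. It uses two standard results. By the Stone--Weierstrass theorem, an algebra of real continuous functions on a compact Hausdorff space is uniformly dense if it contains the constants and separates points. By \citet{leshno}, MLPs with a continuous non-polynomial activation approximate every continuous function on Euclidean space uniformly on compact sets.

\begin{proof}
It suffices to work on a cube $K=[-R,R]^{n\times k}$ with $R>0$, measuring errors entrywise. Given $\epsilon>0$, choose a polynomial $g$ within $\epsilon/2$ of $f$ on $K$. The polynomial $p(V)=2^{-k}\sum_S g(VS)S$, summed over all sign matrices, is sign equivariant. It is also within $\epsilon/2$ of $f$ on $K$, since $f(V)=f(VS)S$.

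Factor $p$ as in Appendix~\ref{app:main}. Each output entry is a sum of $n$ products. So if $h$ is within $\epsilon/(2nR)$ of $\pinv$ on $K$, then
\begin{equation}\label{eq:approx}
V\mapsto W^{(2)}\left((W^{(1)}V)\odot h(V)\right)
\end{equation}
is within $\epsilon$ of $f$ on $K$.

We can take $h$ to be a SignNet. Indeed, $vv^\top$ determines $v$ up to sign, so the entries of the $v_jv_j^\top$ separate the points of the compact Hausdorff quotient of $K$ by sign flips. Hence $\pinv$ is a uniform limit on $K$ of functions $q([v_jv_j^\top]_{j\in[k]})$ with $q$ polynomial. Approximate $q$ by an MLP $\rho$, and then approximate $v\mapsto vv^\top/2$ by an MLP $\phi$. Since $\rho$ is uniformly continuous on compact sets, the resulting SignNet can be made arbitrarily close to $\pinv$ on $K$. Now \eqref{eq:approx} is a composition of two layers \eqref{eq:layer}, the second having the constant all-ones SignNet.

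If $n=n'=1$, both linear maps are the identity and $\pinv(v)=\pinv(|v|)$. We may then take $h(v)=\mathrm{MLP}(|v|)$ for an MLP that approximates $\pinv$ on $K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

\begin{proof}
In Appendix~\ref{app:main}, the invariance of $M_j$ and the identity $p_j(V)=M_j(V)v_j$ use only that $p$ is $C^1$. The integrand in \eqref{eq:M} is $C^{r-1}$ in $(V,t)$ and the interval is compact, so $M_j$ is $C^{r-1}$. Differentiating $p_j(PV)=Pp_j(V)$ with respect to $v_j$ gives $J_j(PV)P=PJ_j(V)$. Replacing $V$ by $VT_j(t)$ and integrating gives $M_j(PV)=PM_j(V)P^\top$.
\end{proof}

\end{document}
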